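# How Well Can an Update Space Be Calibrated? The Sharp Dimension–Calibration Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

When training is confined to a subspace, surrogate progress reliably helps a downstream decision only if the two projected gradients are aligned. Shen (2026) measures their misalignment by a *calibration gap* and shows that, along nested update spaces, the gap grows as approximation error falls. We determine how small the gap can be made by choosing the space. Consider smooth, strongly convex objectives on $\mathbb R^p$ with a common minimizer, a random checkpoint, and $4\log p\le k\le p$. Among $k$-dimensional spaces with zero approximation error, the minimax gap along a typical ray has exact order
$$\sqrt{\frac kp\cdot\frac{\log(k/\log p)}{\log p}}.$$
The lower bound comes from an explicit pair of separable objectives that defeats every such space. The upper bound comes from a constrained Brownian motion on matrices. For $k=p^{o(1)}$, it beats random subspaces, whose gap has order $\sqrt{k/p}$. For $k\ge p^\delta$, allowing arbitrary approximation error improves the minimax gap by at most a factor depending on $\delta$. The explicit example also gives a lower bound on the regret of learnability-based trajectory selection.

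## 1 Introduction

Models are often adapted by training a head, a few layers, or a random subspace of their parameters [3]. The updates follow a surrogate loss, while success is measured by a different decision risk. Shen [1] controls one-step transfer and trajectory-selection regret through the calibration gap between the two projected gradients. These guarantees are strongest when the update space keeps that gap small.

Proposition 8 of [1] shows that enlarging an update space cannot increase its approximation error or decrease its gap. This compares nested spaces only and gives no rate. It leaves open whether a well-chosen space can be large, contain the optimal decision, and remain calibrated as the iterate moves. For some quadratic objectives, half of all directions can be kept with no gap at all.

We answer this question in a favorable setting, where both objectives are well conditioned and the surrogate is consistent. The answer depends on
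$$d=d(k,p)=\frac{\log p}{\log(k/\log p)}.\tag{1}$$
Up to constants, $d$ is the degree at which a polynomial in $k$ variables has $p$ coefficients. A designer can cancel misalignment up to about this degree and no further, which leaves a gap of order $\sqrt{k/(pd)}$.

**Contributions.**

- **An explicit obstruction.** One pair of separable objectives has gap $\Omega(\sqrt{k/(pd)})$ on every $k$-dimensional space with zero approximation error.
- **A matching design.** For every pair of objectives in the class, a randomized construction attains this rate through a uniformly random checkpoint.
- **Trajectory selection.** In every space covered by the obstruction, learnability-based selection can choose a harmful update, with first-order regret proportional to this rate.
- **Approximation error.** For $k\ge p^\delta$, a lower bound of the same order holds for all checkpoints in the unit ball and all $k$-dimensional spaces.

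## 2 Related Work

**Surrogate calibration.** Classical calibration theory compares excess risks [2]. The gradient-based gap, the restricted update model, and the selection problem studied here are due to Shen [1]. We know of no earlier minimax bound for this gap over update spaces.

**Almost Euclidean sections.** Our upper bounds make both objectives nearly radial on a subspace, as in Dvoretzky's theorem. The method of Milman [4] and Gordon [5] controls function values on a random subspace to accuracy $\sqrt{k/p}$. Interpolating with smoothness gives only $(k/p)^{1/4}$ for gradients. Figiel showed that dimension $\varepsilon^2p$ is optimal for $(1+\varepsilon)$-Euclidean sections of certain norms when $p>\varepsilon^{-4}$ [6, Claim 3.2]. Klartag and Moshe [7] obtain simultaneous almost Euclidean sections of arbitrary convex bodies from subspaces adapted to the bodies. Their result requires $k=O(\log p)$. We treat gradients throughout the complementary range and determine the logarithmic factor.

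**Harmonic lower bounds and discrepancy.** Harmonic analysis gives lower bounds for sums of ridge functions in the work of Bourgain, Lindenstrauss and Milman [8]. See [10] for recent lower bounds on $\ell_p$ embeddings. Our explicit example uses the related idea, familiar from Welch's bound [9], that diagonal terms dominate a high-degree kernel sum.

Our design borrows two ideas. Lovett and Meka [12] run a Gaussian walk orthogonally to linear constraints. Li [11] sparsifies measures in fixed dimension by matching a polynomial part and controlling the remainder through discrepancy. Our objectives have no additive structure and our constraints are nonlinear. Lemma 9 handles both difficulties.

## 3 Problem Setting

**Objectives.** Let $\mathcal F_p$ be the class of pairs $(\mathcal L,\mathcal D)$ of $1$-strongly convex functions on $\mathbb R^p$ with $3$-Lipschitz gradients, both minimized at the origin. Here $\mathcal L$ is the surrogate risk and $\mathcal D$ is the decision risk. We write $|\cdot|$ for Euclidean and Frobenius norms, and $C$ for absolute constants that may change between occurrences. Throughout,
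$$p\ge9,\qquad 4\log p\le k\le p,$$
so $k\ge 9$ and $1\le d\le\log p$.

**Update spaces.** A checkpoint $\theta_0$ with $|\theta_0|\le1$ and a $k$-dimensional subspace $\mathcal U$ determine the accessible class $\theta_0+\mathcal U$. Following [1], put $g_F=P_{\mathcal U}\nabla F(\theta)$ and
$$\mathcal A_{\mathcal D}(\mathcal U)=\inf_{\theta_0+\mathcal U}\mathcal D-\inf\mathcal D,\qquad
\kappa_{\mathcal U}(\theta)=\inf_{c\ge0}|g_{\mathcal D}-cg_{\mathcal L}|.$$
Call $\mathcal U$ *lossless* if $\mathcal A_{\mathcal D}(\mathcal U)=0$, or equivalently $\theta_0\in\mathcal U$.

**Gaps over a region.** At one iterate, freezing a single direction makes the gap zero. We therefore measure it over a region. Let $\theta_{\mathcal U}=(I-P_{\mathcal U})\theta_0$ be the accessible point nearest the optimum. With $u$ ranging over the unit sphere of $\mathcal U$, define the *uniform gap* and the *ray gap* by
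$$K_\infty(\mathcal U)=\sup_u\sup_{0\le r\le1}\kappa_{\mathcal U}(\theta_{\mathcal U}+ru),\qquad
K_2(\mathcal U)^2=\mathbb E_u\sup_{0\le r\le1}\kappa_{\mathcal U}(\theta_{\mathcal U}+ru)^2,$$
where the expectation is uniform. Lossless spaces satisfy $K_2\le K_\infty\le3$. Replacing the unit radius by $R$ multiplies all gap bounds by $R$.

For $\theta_0$ uniform on the unit sphere, the minimax gap is
$$\mathcal K(k,p)=\sup_{(\mathcal L,\mathcal D)\in\mathcal F_p}\ \mathbb E_{\theta_0}\inf\{K_2(\mathcal U):\dim\mathcal U=k,\ \mathcal A_{\mathcal D}(\mathcal U)=0\}.$$

**Learnability and utility.** A trajectory loss $\ell_\tau$ induces the step $\theta^+=\theta-\eta g_\tau$, where $g_\tau=P_{\mathcal U}\nabla\ell_\tau(\theta)$. Its learnability is $\Lambda_\tau=\mathcal L(\theta)-\mathcal L(\theta^+)$, and its utility is $U_\tau=\mathcal D(\theta)-\mathcal D(\theta^+)$. The *selection regret* of a pool is its largest utility minus the utility of its most learnable member.

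## 4 Main Results

### 4.1 A lower bound for every lossless space

The example perturbs squared loss at a frequency that no subspace can cancel.

**Theorem 1 (Explicit lower bound).** Let $\nu=32\sqrt{pd}$ and
$$\mathcal L(\theta)=|\theta|^2,\qquad
\mathcal D(\theta)=|\theta|^2+\frac1{\nu^2}\sum_{i=1}^p(1-\cos\nu\theta_i).\tag{2}$$
This pair belongs to $\mathcal F_p$. For every checkpoint, every lossless $k$-dimensional space satisfies
$$K_2(\mathcal U)\ge2^{-9}\sqrt{\frac{k}{pd}}.$$

*Proof.* See Appendix A.1.

### 4.2 When does design beat a random space?

A natural baseline keeps the direction toward the optimum and adds random directions.

**Theorem 2 (Random spaces).** Fix a pair in $\mathcal F_p$. Let $\mathcal U$ be spanned by a uniformly random unit checkpoint and $k-1$ independent standard Gaussian vectors. With probability at least $1-3e^{-k}$,
$$K_\infty(\mathcal U)\le C\sqrt{k/p}.$$

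*Proof.* See Appendix A.3.

Section 5 shows that random spaces cannot improve on this order, even for the ray gap. Spaces adapted to the objectives can.

**Theorem 3 (Designed spaces).** Fix a pair in $\mathcal F_p$.

(a) For a uniformly random unit checkpoint, there is a randomized choice of a lossless $k$-dimensional space with
$$\mathbb E K_2(\mathcal U)^2\le C\frac{k}{pd}.$$

(b) There is a $k$-dimensional space $\mathcal U$ such that, for checkpoints in $\mathcal U$,
$$K_\infty(\mathcal U)^2\le C\frac{k\log(ed)}{pd}.$$

*Proof.* See Appendices A.4–A.6.

Theorems 1 and 3(a) together determine the rate.

**Corollary 4 (Sharp dimension–calibration trade-off).** Up to absolute constants,
$$\mathcal K(k,p)\asymp\sqrt{\frac kp\cdot\frac{\log(k/\log p)}{\log p}}.$$

### 4.3 Implication for trajectory selection

For candidates with $|g_\tau|\le G$, Corollary 6 of [1] bounds selection regret on a lossless space by
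$$2\eta G\kappa_{\mathcal U}(\theta)+12\eta^2G^2.$$
Here the optimal calibration scale is at most $3$, because $|g_{\mathcal L}|\ge|\theta|$ and $|g_{\mathcal D}|\le3|\theta|$. Theorem 3(b) makes the first term $O(\eta G\sqrt{k\log(ed)/(pd)})$ throughout the unit ball. Neither a sharper analysis nor another lossless space can improve this by more than $O(\sqrt{\log(ed)})$.

**Corollary 5 (Unavoidable selection regret).** Realize the surrogate in (2) by $\ell_\tau(\theta)=|\theta|^2+\langle\tau,\theta\rangle$ with $\tau\sim N(0,I)$, and fix $G>0$. Every lossless $k$-dimensional space admits an iterate in its unit ball and two candidates with $|g_\tau|\le G$ such that, for all sufficiently small $\eta>0$, the more learnable candidate has $\Lambda_\tau>0>U_\tau$ and the regret is at least $2^{-9}\eta G\sqrt{k/(pd)}$.

*Proof.* See Appendix A.7.

### 4.4 The role of approximation error

The nested trade-off suggests that giving up the optimum might buy a smaller gap. At a fixed polynomial dimension, it does not improve the minimax order.

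**Theorem 6 (All checkpoints and all spaces).** Fix $\delta\in(0,1]$. There is $c_\delta>0$ such that, for all sufficiently large $p$ and every $p^\delta\le k\le p$, some pair in $\mathcal F_p$ satisfies
$$K_2(\mathcal U)\ge c_\delta\sqrt{k/p}$$
for every checkpoint in the unit ball and every $k$-dimensional space.

*Proof.* See Appendix A.8.

***Joint interpretation.*** The results separate two regimes:

(i) for $k\ge p^\delta$, the minimax gap has order $\sqrt{k/p}$ whatever approximation error is allowed, and random lossless spaces attain it; and

(ii) for $k=p^{o(1)}$, design improves on random lossless spaces by the unbounded factor $\sqrt d$, and by no more.

## 5 Examples

Both examples use $\mathcal L(\theta)=|\theta|^2$. On a lossless space, the gap is then the norm of the component of $g_{\mathcal D}$ orthogonal to $\theta$.

**Random spaces can be wasteful.** For even $p$, let $\mathcal D(\theta)=|\theta|^2+\frac12\langle\theta,J\theta\rangle$ with $J=\operatorname{diag}(I_{p/2},-I_{p/2})$. The space $\{(x,x):x\in\mathbb R^{p/2}\}$ has zero gap. For a uniformly random $k$-dimensional space and a uniform unit vector $u$ in it,
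$$\mathbb E\kappa_{\mathcal U}(u)^2=\frac{k-1}{p-1}\bigl(1-\mathbb E\langle u,Ju\rangle^2\bigr)=\frac{k-1}{p-1}\cdot\frac p{p+2}.$$

**Some checkpoints are exceptional.** Let $\mathcal D(\theta)=|\theta|^2+\theta_1^2/2$ and $\theta_0=e_1$. Every lossless space contains $e_1$, so $\kappa_{\mathcal U}(u)^2=u_1^2(1-u_1^2)$ on its unit sphere. Hence $K_\infty=1/2$ and $K_2^2=(k-1)/(k(k+2))$. The upper bounds therefore cannot hold at every checkpoint.

## 6 Limitations

The rate is exact for the ray gap. For the uniform gap, our bounds differ by $\sqrt{\log(ed)}=O(\sqrt{\log\log p})$, and Theorem 3(b) does not accept a prescribed checkpoint. We do not treat $k<4\log p$, and Theorem 6 needs polynomial dimension. The upper bounds use knowledge of the objectives or their minimizer, so they describe what is attainable and are not training procedures. Their constants are large. The lower bounds cover coordinate masks and linear adapters, but not curved parameterizations.

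## 7 Conclusion

Even with a consistent, well-conditioned surrogate, choosing a lossless update space can guarantee a ray gap only of order $\sqrt{k/(pd)}$, and this order is attained. At polynomial dimension, the cost is determined by the fraction of trainable directions and is unaffected by the permitted approximation error. Whether the uniform gap requires the extra factor $\sqrt{\log(ed)}$ remains open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The Hessian of $\mathcal D$ is diagonal with entries in $[1,3]$, and $\nabla\mathcal D(0)=0$. So the pair lies in $\mathcal F_p$.

Let $A$ have orthonormal columns spanning $\mathcal U$, with rows $a_i\in\mathbb R^k$. Take $\zeta\sim N(0,I_k)$ and set
$$\theta=\frac{A\zeta}{4\sqrt k},\qquad b_i=\frac{\nu a_i}{4\sqrt k},\qquad\lambda_i=|b_i|^2,\qquad f(\zeta)=\sum_i\cos\langle b_i,\zeta\rangle.$$
Then $\sum_i\lambda_i=64pd$. Put $\Omega_{ab}=\zeta_a\partial_b-\zeta_b\partial_a$ and $\mathcal E(f,f')=\sum_{a<b}\mathbb E[\Omega_{ab}f\,\Omega_{ab}f']$. The gap is the norm of the component of $g_{\mathcal D}$ orthogonal to $\theta$, so Lagrange's identity gives
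$$\mathbb E\bigl[|\theta|^2\kappa_{\mathcal U}(\theta)^2\bigr]=\nu^{-4}\mathcal E(f,f).\tag{3}$$

**Hermite expansion.** Let $H_j$ be the orthonormal Hermite polynomials. For even $j>0$, the degree-$j$ component of $f$ is
$$f_j=(-1)^{j/2}\sum_{i:b_i\ne0}w_{ij}H_j(\langle b_i/|b_i|,\zeta\rangle),\qquad w_{ij}=\sqrt{e^{-\lambda_i}\lambda_i^j/j!}.$$
Rotations preserve Hermite degree, so $\mathcal E(f,f)=\sum_j\mathcal E(f_j,f_j)$.

For unit vectors $b,b'$ with $t=\langle b,b'\rangle$, we have $\mathbb E[H_j(\langle b,\zeta\rangle)H_j(\langle b',\zeta\rangle)]=t^j$. The value of $\mathcal E$ on these two functions is minus the spherical Laplacian of this kernel:
$$\psi_j(t)=j(j+k-2)t^j-j(j-1)t^{j-2}.$$
In particular, $\psi_j(1)=j(k-1)$. For even $j\ge4$, the minimum occurs at $t^2=\frac{(j-1)(j-2)}{j(j+k-2)}$ and equals $-2(j-1)t^{j-2}$. Hence
$$\psi_j\ge-2j\Bigl(1+\frac k{j-2}\Bigr)^{-(j-2)/2}.$$

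**High degrees cannot cancel.** Put $x=k/\log p\ge4$. Then $1+k/(4d)=1+x\log x/4\ge\sqrt x$ and $x^d=p$. Since $(1+k/n)^n$ increases with $n$, every even $j\ge4d+2$ has $\psi_j\ge-2j/p$. By Cauchy–Schwarz,
$$\mathcal E(f_j,f_j)\ge j(k-1)\sum_iw_{ij}^2-\frac{2j}p\Bigl(\sum_iw_{ij}\Bigr)^2\ge j(k-3)\sum_iw_{ij}^2.$$
Summing over these $j$, with $N_i$ Poisson of mean $\lambda_i$, gives
$$\mathcal E(f,f)\ge(k-3)\sum_i\lambda_i\Pr(N_i\text{ is odd and }N_i\ge4d+1).$$
If $\lambda_i\ge32d$, then $N_i$ is odd with probability at least $0.49$, and Chebyshev's inequality gives $\Pr(N_i<5d)\le0.05$. These $\lambda_i$ sum to at least $32pd$. As $k\ge9$, we obtain $\mathcal E(f,f)\ge7kpd$. Thus (3) is at least $7\cdot2^{-20}k/(pd)$.

**Restriction to the unit ball.** Everywhere, $\kappa_{\mathcal U}^2\le p/\nu^2=2^{-10}/d$. Also $\mathbb E|\theta|^4\le1$ and $\Pr(|\theta|>1)\le e^{-9k/2}\le p^{-18}$. By Cauchy–Schwarz, the event $|\theta|>1$ contributes at most $2^{-10}p^{-9}/d\le2^{-20}k/(pd)$ to (3). The direction of $\theta$ is uniform in $\mathcal U$, so $K_2^2\ge6\cdot2^{-20}k/(pd)$. ∎

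### A.2 Tools for the upper bounds

Let $W$ be a $p\times k$ matrix with independent $N(0,1/p)$ entries, and let $\gamma$ be its law. Write $\|\cdot\|_s$ for the $L^s$ norm of a random variable and $\|X\|_\gamma=\|X(W)\|_2$. Besides Gaussian concentration and the Sudakov–Fernique comparison, we use four standard facts, in which $s\ge2$.

- **(F1)** [13] With probability at least $1-2e^{-pt^2/2}$, all singular values of $W$ are within $\sqrt{k/p}+t$ of $1$.
- **(F2)** [14] A locally Lipschitz function $\Psi$ of a standard Gaussian vector satisfies $\|\Psi-\mathbb E\Psi\|_s\le C\sqrt s\,\||\nabla\Psi|\|_s$.
- **(F3)** [15] For symmetric $p\times p$ matrices $T_i$ and independent standard Gaussians $\zeta_i$,
$$\Bigl\|\,\bigl|\textstyle\sum_i\zeta_iT_i\bigr|_{\rm op}\Bigr\|_s\le C\sqrt{s+\log p}\;\bigl|\textstyle\sum_iT_i^2\bigr|_{\rm op}^{1/2}.$$
- **(F4)** [16] A continuous martingale $Z$ with $Z_0=0$ satisfies $\|Z_1\|_s\le C\sqrt s\,\|\langle Z\rangle_1^{1/2}\|_s$.

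For $F\in\{\mathcal L,\mathcal D\}$, the gradient field $h_F(x)=\nabla F(2x)/6$ is $1$-Lipschitz and vanishes at $0$. An *index* is a tuple $z=(F,r,u,v)$ with $r\in[0,1]$ and $u,v\in\mathbb R^k$ orthonormal. Define
$$X_z(A)=\langle h_F(rAu),Av\rangle,\qquad\omega_A(u)=\max_{F,r,v}X_{(F,r,u,v)}(A).$$
The distance $|z-z'|$ is Euclidean when the objectives agree and infinite otherwise.

**Lemma 7.** Suppose the singular values of $A$ lie in $[1/2,2]$, and let $\mathcal U=\operatorname{range}A$. For every unit vector $u$ and every nonnegative multiple $\theta$ of $Au$ with $|\theta|\le1$, we have $\kappa_{\mathcal U}(\theta)\le48\,\omega_A(u)$.

*Proof.* For $\theta\ne0$, write $\theta=2rAu$ with $0<r\le1$. Decompose $A^\top\nabla F(\theta)=a_Fu+b_F$ with $b_F\perp u$. Then $|b_F|\le6\omega_A(u)$ and
$$2ra_F=\langle\nabla F(\theta),\theta\rangle\in[|\theta|^2,3|\theta|^2].$$
Choose $c=a_{\mathcal D}/a_{\mathcal L}\in[1/3,3]$. Since $|P_{\mathcal U}w|\le2|A^\top w|$ for all $w$, the gap is at most $2|b_{\mathcal D}-cb_{\mathcal L}|\le48\,\omega_A(u)$. ∎

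### A.3 Proof of Theorem 2

We may assume $k\le p/100$, since $K_\infty\le3$. Take $\mathcal U=\operatorname{range}W$ and $\theta_0=We_1/|We_1|$. By (F1), the singular values lie in $[1/2,2]$ except with probability $2e^{-k}$.

For fixed $F$ and $0<|v'|\le2$, let
$$Z_{F,v'}=\sup\{\langle h_F(Ww),Wv'\rangle:|w|\le1,\ w\perp v'\}.$$
Condition on the restriction of $W$ to $v'^\perp$, and suppose its operator norm is at most $2$. The process is then centered Gaussian, vanishes at $0$, and has increments of standard deviation at most $4|w-w'|/\sqrt p$. Sudakov–Fernique and concentration give $Z_{F,v'}\le4(1+\lambda)\sqrt{k/p}$ except with conditional probability $e^{-\lambda^2k/2}$.

Take a $1/8$-net of the radius-$2$ ball in $\mathbb R^k$, of size at most $33^k$. Form $\mathcal N$ by placing $p+1$ equally spaced points on each segment between net points and discarding $0$. Since $k\ge4\log p$, this set has at most $e^{Ck}$ points. So with probability at least $1-3e^{-k}$, the singular-value bounds hold and $Z_{F,v'}\le C\sqrt{k/p}$ for both $F$ and all $v'\in\mathcal N$.

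On this event, fix $F,r,u$ and write $W^\top h_F(rWu)=au+bv$, where $v\perp u$ is a unit vector, $b\ge0$ and $|a|\le4$. The segment between the net points nearest to $v\pm u/4$ crosses $u^\perp$ and stays within $3/8$ of $v$. It therefore contains $v'\in\mathcal N$ with $|\langle u,v'\rangle|\le1/p$ and $\langle v,v'\rangle\ge5/8$. Projecting $ru$ onto $v'^\perp$ moves it by at most $2/p$. Consequently,
$$\tfrac58b-\tfrac4p\le\langle h_F(rWu),Wv'\rangle\le Z_{F,v'}+\tfrac{16}p.$$
Thus $\sup_u\omega_W(u)\le C\sqrt{k/p}$, and Lemma 7 applies. ∎

### A.4 Low-degree approximation

Call $Y$ an *average* if it is an integral of the functions $X_z$ against a signed measure of total variation at most $1$. A few averages account for most of the variance of every $X_z$.

**Lemma 8.** (a) For all indices, $\sqrt p\,\|X_z-X_{z'}\|_\gamma\le C|z-z'|$.

(b) Let $q\ge1$ be an integer and $n=2qk\binom{k+q}q$. There are averages $Y_1,\dots,Y_n$ such that every $z$ admits $Y=\sum_i\alpha_iY_i$ with
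$$\sum_i|\alpha_i|\le n,\qquad\sqrt p\,\|X_z-Y\|_\gamma\le2/\sqrt q.$$

*Proof.* (a) The vectors $Wu$ and $Wv$ are independent. Changing only $r$ to $r'$ therefore changes $X_z$ by at most $|r-r'|/\sqrt p$ in $L^2(\gamma)$.

Now fix $F,r$ and choose $\phi$ with $\nabla\phi(x)=h_F(rx)$. Its Hermite expansion gives $\mathbb E[\phi(Wu)\phi(Wu')]=\xi(\langle u,u'\rangle)$ for a power series $\xi$ with nonnegative coefficients. For $x\sim N(0,I/p)$,
$$\xi'(1)=\frac{\mathbb E|\nabla\phi(x)|^2}p\le\frac1p,\qquad\xi''(1)=\frac{\mathbb E|\nabla^2\phi(x)|^2}{p^2}\le\frac1p.$$
Differentiating along the sphere, with $t=\langle u,u'\rangle$, yields
$$\mathbb E[X_z(W)X_{z'}(W)]=\xi'(t)\langle v,v'\rangle+\xi''(t)\langle v,u'\rangle\langle u,v'\rangle.$$
Both $|\langle v,u'\rangle|$ and $|\langle u,v'\rangle|$ are at most $|u-u'|$. Hence $p\|X_z-X_{z'}\|_\gamma^2\le3|u-u'|^2+|v-v'|^2$.

(b) Give the set of orthonormal pairs $(u,v)$ its invariant probability measure $\mu$. Let $\mathcal P$ consist of the functions $\langle\pi(u),v\rangle$, where $\pi:\mathbb R^k\to\mathbb R^k$ is a polynomial of degree at most $q$. This space is rotation invariant and has dimension $N\le k\binom{k+q}q$. An orthonormal basis $\varphi_i$ therefore satisfies $\sum_i\varphi_i^2\equiv N$, so $\sum_i|\varphi_i|\le N$.

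For fixed $F,r$, the functions $Y_i=\int X_{(F,r,u,v)}\varphi_i\,d\mu$ are averages. The sum $Y_z=\sum_i\varphi_i(u,v)Y_i$ is the orthogonal projection of $(u,v)\mapsto X_z$ onto $\mathcal P$. By rotation invariance, $\|X_z-Y_z\|_\gamma$ does not depend on $(u,v)$.

Let $\pi_q$ be the Hermite truncation of $h(x)=h_F(rx)$ to degree $q$ under $N(0,I/p)$. Then
$$\mathbb E|h(x)-\pi_q(x)|^2\le\frac{\mathbb E|Dh(x)|^2}{pq}\le\frac1q.$$
For each $W$, the function $\langle\pi_q(Wu),Wv\rangle$ belongs to $\mathcal P$. Optimality of the projection gives
$$\|X_z-Y_z\|_\gamma^2\le\mathbb E\langle(h-\pi_q)(Wu),Wv\rangle^2\le\frac1{pq}.$$
Use these averages for both objectives and for $r\in\{1/q,\dots,1\}$, padding with zeros if needed. Rounding any other $r$ costs at most $1/(q\sqrt p)$. ∎

### A.5 A constrained Brownian motion

The next lemma imitates conditioning $W$ on the vanishing of a list of averages. The matrix $Q$ allows the first column to be left unconstrained.

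**Lemma 9.** Let $M=p^{1/20}\ge2$, $\bar s=M^6$, and $Q\in\{0,e_1e_1^\top\}\subset\mathbb R^{k\times k}$. Given averages $Y_1,\dots,Y_n$ with $n\le M$, there is a random matrix $A$ whose density relative to $\gamma$ is at most $e^{\bar s}$ and for which $AQ$ has the law of $WQ$. Moreover, for $2\le s\le\bar s$, all indices, and all $Y=\sum_i\alpha_iY_i$ with $\sum_i|\alpha_i|\le M$,
$$\|X_z(A)\|_s\le C\sqrt{s/p}\,\bigl(\sqrt p\,\|X_z-Y\|_\gamma+|Qu|+|Qv|+M^{-1}\bigr),\tag{4}$$
$$\|X_z(A)-X_{z'}(A)\|_s\le C\sqrt{s/p}\,\bigl(\sqrt p\,\|X_z-X_{z'}\|_\gamma+M^{-1}\bigr).\tag{5}$$

*Proof.* Let $B_t$ be a matrix Brownian motion with $B_1\sim\gamma$. For a linear combination $X$ of averages, put $X^t(A)=\mathbb EX(A+B_1-B_t)$. This function is smooth for $t<1$, is continuous at $t=1$, and satisfies
$$\partial_tX^t+\frac1{2p}\Delta X^t=0,\qquad X^0(0)=0.$$

**Step 1: derivative bounds.** For an index $z$, put $x=Au$, $y=Av$, and
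$$h^t(x)=\mathbb E\,h_F\bigl(r(x+\sqrt{(1-t)/p}\,\zeta)\bigr),\qquad\zeta\sim N(0,I_p).$$
Since $u\perp v$, we have $X_z^t(A)=\langle h^t(x),y\rangle$. Its gradient is $Dh^t(x)^\top yu^\top+h^t(x)v^\top$, so
$$|\nabla X_z^t(A)|\le2(1+|A|_{\rm op}),\qquad|\nabla X_z^t(A)Q|\le(1+|A|_{\rm op})(|Qu|+|Qv|).\tag{6}$$

Let $T_i$ be the Hessian at $x$ of the $i$th coordinate of $h^t$. Then $|\nabla^2X_z^t(A)|_{\rm op}\le1+|\sum_iy_iT_i|_{\rm op}$. For a unit vector $w$, Gaussian integration by parts gives
$$T_iw=\sqrt{p/(1-t)}\;\mathbb E[V_i\,\zeta],$$
where $V$ is the derivative of $h_F(r\,\cdot)$ in direction $w$ at the perturbed point. Since $|V|\le1$, Bessel's inequality yields $\sum_i|T_iw|^2\le p/(1-t)$. Equivalently, $|\sum_iT_i^2|_{\rm op}\le p/(1-t)$.

At $A=B_t$, the vector $y\sim N(0,tI/p)$ is independent of $x$. As $\log p\le C\bar s$, (F3) gives
$$\bigl\||\nabla^2X_z^t(B_t)|_{\rm op}\bigr\|_{\bar s}\le C\sqrt{\bar s/(1-t)}.\tag{7}$$
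By Minkowski's inequality, (7) and the first bound in (6) extend to $X_z-X_{z'}$ with a factor $2$, and to $Y$ with a factor $M$. Also $\||B_t|_{\rm op}\|_{\bar s}\le C$ by (F1).

**Step 2: the walk.** Set $m=\lceil M^4\rceil$ and $\underline t=\lfloor mt\rfloor/m$, and start at $A_0=0$. On each time interval of length $1/m$, let $\Pi_t$ be the orthogonal projector, in the space of matrices, onto
$$\operatorname{span}\{\nabla Y_i^{\underline t}(A_{\underline t})(I-Q):i\le n\}.$$
Define
$$S_t=I-(1-M^{-1})\Pi_t,\qquad dA_t=S_t\,dB_t,\qquad A=A_1.$$
Every matrix in the range of $\Pi_t$ vanishes when multiplied by $Q$ on the right. Hence $AQ=B_1Q$.

Given the past at the start of an interval, an increment within it is Gaussian, with standard deviation reduced by the factor $M$ in at most $n$ directions. Its density relative to the Brownian increment is at most $M^n$. Since $M^{nm}\le e^{\bar s}$, the law of $(A_{\underline t},A_t)$ is at most $e^{\bar s}$ times that of $(B_{\underline t},B_t)$. This proves the density claim. It also shows that, for measurable $\Phi$ and $s\le\bar s$,
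$$\|\Phi(A_{\underline t},A_t)\|_s\le e\,\|\Phi(B_{\underline t},B_t)\|_{\bar s}.\tag{8}$$

**Step 3: Itô's formula.** For (4), take $X=X_z$. For (5), take $X=X_z-X_{z'}$ and $Y=0$. In both cases,
$$X(A)=\int_0^1\langle S_t\nabla X^t(A_t),dB_t\rangle-\frac{1-M^{-2}}{2p}\int_0^1\operatorname{tr}\bigl(\Pi_t\nabla^2X^t(A_t)\bigr)\,dt.$$
The integrals converge at $t=1$ by (6)–(8). By (7) and (8), the second term has $L^s$ norm at most $Cn\sqrt{\bar s}/p\le C/(M\sqrt p)$. By (F4) and Minkowski's inequality, the first has $L^s$ norm at most
$$C\sqrt{s/p}\,\Bigl(\int_0^1\bigl\||S_t\nabla X^t(A_t)|\bigr\|_s^2\,dt\Bigr)^{1/2}.\tag{9}$$

**Step 4: quadratic variation.** By (6) and (8), the last time interval contributes at most $C/m$ to the integral in (9). For $t<1-1/m$, define
$$\Psi_t(A',A'')=|\nabla X^t(A'')-\nabla Y^{\underline t}(A')|.$$
The range of $\Pi_t$ contains $\nabla Y^{\underline t}(A_{\underline t})(I-Q)$, so
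$$|S_t\nabla X^t(A_t)|\le\Psi_t(A_{\underline t},A_t)+|\nabla X^t(A_t)Q|+M^{-1}|\nabla X^t(A_t)|.$$
For (4), the last two terms have $L^s$ norm at most $C(|Qu|+|Qv|+M^{-1})$. For (5), they can be omitted because $Y=0$ and $S_t$ is a contraction. By (8), it remains to show that $\psi_t=\Psi_t(B_{\underline t},B_t)$ satisfies
$$\Bigl(\int_0^{1-1/m}\|\psi_t\|_{\bar s}^2\,dt\Bigr)^{1/2}\le\sqrt p\,\|X-Y\|_\gamma+C/M.\tag{10}$$

View $\psi_t$ as a function of the standardized Gaussian matrices underlying $B_{\underline t}$ and $B_t-B_{\underline t}$. Its gradient has norm at most
$$p^{-1/2}\bigl(|\nabla^2X^t(B_t)|_{\rm op}+|\nabla^2Y^{\underline t}(B_{\underline t})|_{\rm op}\bigr).$$
Thus (F2) and (7) give
$$\|\psi_t\|_{\bar s}\le\|\psi_t\|_2+CM\bar s\sqrt{m/p}\le\|\psi_t\|_2+C/M.$$

To bound the second moment, note first that Itô's isometry gives
$$\int_0^1\mathbb E|\nabla(X-Y)^t(B_t)|^2\,dt=p\,\|X-Y\|_\gamma^2.$$
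Next, $\nabla Y^t(B_t)$ is a martingale with second moment at most $CM^2$. Orthogonality of its increments gives
$$\int_0^{1-1/m}\mathbb E|\nabla Y^t(B_t)-\nabla Y^{\underline t}(B_{\underline t})|^2\,dt\le CM^2/m\le C/M^2.$$
The triangle inequality now proves (10). ∎

### A.6 Proof of Theorem 3

We may assume that $p$ exceeds an absolute constant. Let $q=\lfloor\epsilon_0d\rfloor$ for a small absolute constant $\epsilon_0$. If $q=0$, then $d$ is bounded and Theorem 2 proves both parts.

Otherwise $q\asymp d$ and $q\le k$. With $x=k/\log p$, we have $k/d=x\log x\le x^2$. Since $t\log(2ek/t)$ increases on $(0,k]$,
$$\log\binom{k+q}q\le q\log\frac{2ek}q\le\epsilon_0\Bigl(2+\log\frac{2e}{\epsilon_0}\Bigr)\log p\le\frac{\log p}{80}.$$
Each of $2$, $q$ and $k$ is at most $\binom{k+q}q\le M^{1/4}$, so $2qk\binom{k+q}q\le M$. Apply Lemma 9 to the averages from Lemma 8. For $2\le s\le M^6$,
$$\|X_z(A)\|_s\le C\sqrt{s/p}\,(q^{-1/2}+|Qu|+|Qv|),\tag{11}$$
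$$\|X_z(A)-X_{z'}(A)\|_s\le C\sqrt{s/p}\,(|z-z'|+M^{-1}).\tag{12}$$

**Chaining.** Let $T$ be a set of indices on which $q^{-1/2}+|Qu|+|Qv|\le\sigma\le3$. Suppose that for every $j\ge0$ it has a $2^{-j}\sigma$-net $T_j\subseteq T$ of size at most $e^{H(j+1)}$, where $2\le H\le M$. We claim that
$$\bigl\|\sup_{z\in T}|X_z(A)|\bigr\|_2\le C\sigma\sqrt{H/p}.\tag{13}$$
Link each point of $T_j$ to a nearest point of $T_{j-1}$, for $1\le j\le J=\lceil\log_2p\rceil$. At level $j$, use $\|\max_{i\le N}|Z_i|\|_2\le N^{1/s}\max_i\|Z_i\|_s$ with $s=H(j+1)\le M^6$. By (11) and (12), the levels contribute at most
$$C\sqrt{H/p}\sum_{j=0}^J\sqrt{j+1}\,(2^{-j}\sigma+M^{-1})\le C\sigma\sqrt{H/p},$$
where we used $q,\log p\le M^{1/4}$. The remaining distance to $T_J$ contributes at most $C\sigma/p$, because $|X_z(A)-X_{z'}(A)|\le C|A|_{\rm op}^2|z-z'|$ and $\||A|_{\rm op}\|_4\le C$. This proves (13).

**Near-isometry.** The matrix $A$ has rank $k$ almost surely. Put $\mathcal U=\operatorname{range}A$. By (F1) and the density bound, all singular values lie in $[1-1/k,1+1/k]$ except with probability $2e^{M^6-p/(8k^2)}\le1/p$. The exceptional event adds at most $9/p\le 9k/(pd)$ to either mean squared gap. Outside it, Lemma 7 applies.

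**Part (a).** Take $Q=e_1e_1^\top$. Then $\theta_0=Ae_1/|Ae_1|$ is uniform on the sphere and $\mathcal U$ is lossless. The conditional law of $\mathcal U$ given $\theta_0$ is the required randomized choice.

Fix a unit vector $u\ne\pm e_1$. Let $v_*$ be a unit vector in $\operatorname{span}(u,e_1)$ orthogonal to $u$. Let $\mathcal V$ be a $1/2$-net, of size at most $5^k$, of the unit sphere of $\{u,e_1\}^\perp$. By linearity in $v$,
$$\omega_A(u)\le\max_{F,r}|X_{(F,r,u,v_*)}(A)|+2\max_{F,r,\,v\in\mathcal V}|X_{(F,r,u,v)}(A)|.$$
Apply (13) to the first term with $\sigma=3$ and $H=C$. Apply it to the second with $\sigma=q^{-1/2}+|u_1|$ and $H=Ck$. Only $r$ needs discretizing in either case. This gives
$$\mathbb E\,\omega_A(u)^2\le C(1+k/q+ku_1^2)/p,$$
whose average over uniform $u$ is at most $Ck/(pq)$.

On the near-isometry event, the direction of $Au$ has density at least $((k-1)/(k+1))^k\ge1/9$ relative to the uniform law on the sphere of $\mathcal U$. Lemma 7 then gives $K_2^2\le C\,\mathbb E_u\omega_A(u)^2$, which proves (a).

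**Part (b).** Take $Q=0$ and let $T$ contain all indices. Volumetric nets allow $\sigma=q^{-1/2}$ and $H=Ck\log(eq)$ in (13). Lemma 7 gives $\mathbb EK_\infty^2\le Ck\log(eq)/(pq)$, so some realization has the stated property. ∎

### A.7 Proof of Corollary 5

Appendix A.1 provides $\theta\in\mathcal U$ with $0<|\theta|\le1$ and $\kappa=\kappa_{\mathcal U}(\theta)\ge2^{-9}\sqrt{k/(pd)}$. Write $g_{\mathcal D}=au+\kappa v$, where $u=\theta/|\theta|$, $v\perp u$ is a unit vector, and $0<a\le3$. Set
$$g=G\Bigl(\frac\kappa{24}u-\frac34v\Bigr).$$
Then $|g|\le G$, $\langle g_{\mathcal L},g\rangle>0$, and $\langle g_{\mathcal D},g\rangle\le-\frac58G\kappa$. The trajectories $\tau=\pm g-2\theta$ induce the gradients $\pm g$. For small $\eta$, Taylor expansion shows that the candidate with gradient $g$ is more learnable and has $\Lambda>0>U$. Its regret is at least $\frac54\eta G\kappa-O(\eta^2G^2)\ge\eta G\kappa$. ∎

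### A.8 Proof of Theorem 6

Let $j=\lceil3/\delta\rceil$, and let $c_j,C_j>0$ denote constants depending only on $j$. Take a standard Gaussian tensor $T\in(\mathbb R^p)^{\otimes j}$ and put $f(\theta)=\langle T,\theta^{\otimes j}\rangle$. With probability tending to one, $|T|\le2p^{j/2}$ and
$$\sup_{|x_1|=\dots=|x_j|=1}\langle T,x_1\otimes\dots\otimes x_j\rangle\le C_j\sqrt p.\tag{14}$$
The latter follows from a union bound over a $1/(2j)$-net in each argument.

For a $p\times k$ matrix $A$ with orthonormal columns, let $H_A$ be the orthogonal projection of $(A^\top)^{\otimes j}T$ onto the symmetric traceless tensors. It is standard Gaussian in a space of dimension $N\ge\binom kj\ge c_jp^3$. Hence $|H_A|\ge\sqrt N/2$ except with probability $e^{-N/C}$.

These matrices have a $p^{-j}$-net in operator norm of size at most $(3p^j)^{pk}=e^{o(p^3)}$. Moreover, $|H_A-H_{A'}|\le j|T|\,|A-A'|_{\rm op}$. For large $p$, we can therefore fix $T$ satisfying (14) and $|H_A|\ge c_jk^{j/2}$ for every $A$.

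Let $\chi$ be a fixed smooth radial cutoff, equal to $1$ on the ball of radius $2$ and to $0$ outside radius $3$. By (14), for a sufficiently small $a_j>0$, the pair
$$\mathcal L(\theta)=|\theta|^2,\qquad\mathcal D(\theta)=|\theta|^2+a_jp^{-1/2}\chi(\theta)f(\theta)$$
belongs to $\mathcal F_p$.

Now take any checkpoint and any $\mathcal U=\operatorname{range}A$. For unit $u$, the point $\theta_{\mathcal U}+Au$ has norm at most $\sqrt2$, and there $g_{\mathcal L}=2Au$. Its gap is thus at least $a_jp^{-1/2}$ times the norm of the spherical gradient of $u\mapsto f(\theta_{\mathcal U}+Au)$.

The translation by $\theta_{\mathcal U}$ affects only terms of degree below $j$. The degree-$j$ spherical harmonic of this function is therefore $\langle H_A,u^{\otimes j}\rangle$, with mean square
$$\frac{j!\,|H_A|^2}{k(k+2)\cdots(k+2j-2)}\ge c_j.$$
Its eigenvalue for the negative spherical Laplacian is $j(j+k-2)\ge k$. Orthogonality of spherical harmonics gives $K_2(\mathcal U)^2\ge c_jk/p$. ∎
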